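\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic gradient-free descents with cuts: a nearly optimal burn-in and a separation from stochastic gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth, strongly convex expectation on $\R^d$ from two function values per sample. We give a method whose expected error after $k$ calls is $\mathcal O(M/(lk))$ plus a transient that decays like $e^{-k/W}$, where $M$ is the variance parameter and $l$ the modulus of convexity. The first term is optimal up to an absolute constant. For noise of bounded variance, $W=d^2\,\mathrm{polylog}(d\kappa)$, where $\kappa$ is the condition number. For $\kappa\ge d^2$ this is optimal up to logarithms, whereas accelerated methods give $d\sqrt\kappa$. If the variance grows with the squared gradient norm, $W$ remains polynomial in $d$ and $\log\kappa$. We prove that stochastic gradients admit no such guarantee: on a family of problems that our method solves with $\mathrm{poly}(d)$ calls, every stochastic gradient method needs $2^{d-1}$ calls.
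\end{abstract}

\section{Introduction}

We consider the stochastic optimization problem
\[
x_*=\arg\min_{x\in\R^d}F(x),\qquad F(x)=\E_\xi[f(x,\xi)],
\]
where $F$ is $l$-strongly convex with an $L$-Lipschitz gradient, $F_*=F(x_*)$ and $\kappa=L/l$. In one \emph{call}, a method chooses two points $x,y$ and receives $f(x,\xi)$ and $f(y,\xi)$ for a fresh sample $\xi\sim P$.

Luo and Xu \cite{LX} studied the step $s=(f(x,\xi)-f(x+\alpha\zeta,\xi))\zeta$ along a random direction $\zeta$. Following \cite{BCN}, they assumed that its variance is at most $\alpha^2(M+M_V\|\nabla F(x)\|^2)$. Their bound \cite[\S3.6]{LX} has a leading term of order $\kappa(M+d^3)/(lk)$. They also state a rate $\mathcal O(1/k^2)$ for a momentum method, under a further hypothesis on its iterates. No such rate holds uniformly over the problem class (Proposition~\ref{prop:lower}). What can be improved is the coefficient of $1/k$ and the \emph{burn-in}, the number of calls that must pass before this term dominates.

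Acceleration improves both \cite{NS,GL,DGG,PCGB}. Up to logarithms and under closely related noise conditions, it gives the optimal term $M/(lk)$ after a burn-in $d\sqrt\kappa$. With gradient-dependent variance, the analysis of \cite{VBS} leads to $(d+M_V)\sqrt\kappa$. Dorn et al.\ \cite{Dorn} recently proved that $d\min\{d,\sqrt\kappa\}$ values are needed even without noise; see also \cite{Wu}. This leaves a gap for ill-conditioned problems, with $\kappa\ge d^2$.

Cutting plane methods depend on $\kappa$ only logarithmically, but their known stochastic versions lose in the leading term. Mini-batching every cut costs at least a factor $d$ \cite{GGE}. Methods for independent noisy values, such as \cite{LG,Car}, have leading terms of order $\eps^{-2}$ with higher powers of $d$. The closest result is due to Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}. For stochastic gradients whose noise is uniformly small in every direction with high probability, they lose only polylogarithmic factors. Their observation that a cut needs to be accurate only in the direction of the minimizer is essential here too.

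Our main result, Theorem~\ref{thm:main}, is a gradient-free method for which
\begin{equation}\label{eq:main}
\E[F(\hat x_k)]-F_*\le \frac{CM}{lk}+4\big(F(x_1)-F_*\big)e^{-k/W}
\end{equation}
after $k$ calls from the initial point $x_1$. Here $C$ is an absolute constant and
\begin{equation}\label{eq:W}
W=\begin{cases}
Cd^2\log^{12}(2d\kappa),& M_V=0,\\
Cd^3(d+M_V)\log^{68}(2d\kappa),& M_V>0.
\end{cases}
\end{equation}
Only second moments of the noise are assumed, and the first term of \eqref{eq:main} contains no logarithm. To our knowledge, no earlier two-point bound combines this term with a burn-in that is polylogarithmic in $\kappa$. For $M_V=0$ the result closes the gap above, up to logarithms in $W$.

Gradient-free methods are usually analyzed as imitations of stochastic gradient methods. Theorem~\ref{thm:sep} shows that our result cannot be obtained in that way. Already for $M_V=1$, two function values per sample can be superpolynomially more efficient than one full gradient per sample.

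Section~\ref{s2} gives the assumptions and the variance estimates. Section~\ref{s3} describes and analyzes the method, Section~\ref{s4} contains the lower bounds, and Section~\ref{s5} concludes.

\section{Assumptions and analysis framework}\label{s2}

\subsection{Assumptions on the objective and the variance}

\begin{assumption}\label{A1}
$F$ is $l$-strongly convex and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

Write $\Delta(x)=F(x)-F_*$. We use without comment the inequalities
\[
\tfrac l2\|x-x_*\|^2\le\Delta(x)\le\tfrac L2\|x-x_*\|^2,\qquad
2l\Delta(x)\le\|\nabla F(x)\|^2\le2L\Delta(x).
\]

\begin{assumption}\label{A2}
The function $f$ is jointly measurable, and $x\mapsto f(x,\cdot)$ is continuous from $\R^d$ to $L^2(P)$. There are $M>0$, $M_V\ge0$ and $\alpha_0>0$ such that, for $\zeta\sim\mathcal N(0,I)$, all $x$ and all $0<\alpha\le\alpha_0$,
\[
\E_\zeta\Big[\|\zeta\|^2\,\mathbb V_\xi\big[f(x,\xi)-f(x+\alpha\zeta,\xi)\big]\Big]
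\le\alpha^2\big(M+M_V\|\nabla F(x)\|^2\big).
\]
\end{assumption}

The left side is the part of the variance of the step $s$ that is due to $\xi$. The inequality therefore follows from that of \cite[\S3.4]{LX}, required at every point. The samples $f(\cdot,\xi)$ need not be convex or differentiable. The method is given $l,L,M$ and $M_V$.

Throughout, $C$ denotes absolute constants that may change from line to line, and
\[
\sigma^2=2M/d,\qquad \rho=2M_V/d,\qquad \Lambda=\lceil C_0\log(2d\kappa)\rceil .
\]
The absolute constant $C_0$ is chosen last. It makes the quantities $C/\Lambda$ and $C(d\kappa\Lambda)^Ce^{-\Lambda/C}$ that occur below as small as required. A probability of the second form is called \emph{negligible}. The vectors $\zeta,\zeta'$ are always independent and standard normal.

\subsection{Variance analysis}

Let $N(x)=f(x,\cdot)-F(x)$, regarded as an element of $L^2(P)$ with norm $\|\cdot\|_P$. We bound differences of $N$ by integrating along the gradient flow of $F$. This replaces the gradient norm in the variance by the optimality gap and introduces no dependence on $L$.

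\begin{lemma}\label{lem:noise}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{itemize}
\item[(a)] $\|N(y)-N(x)\|_P\le\|y-x\|\big(\sigma+\sqrt\rho\,(\|\nabla F(x)\|+L\|y-x\|)\big)$.
\item[(b)] $\|N(x)-N(x_*)\|_P\le\sigma\sqrt{2\Delta(x)/l}+\sqrt\rho\,\Delta(x)$.
\item[(c)] If $Y,Y'$ are independent $\mathcal N(z,S)$ vectors with $0\prec S\preceq h^2I$, then
\[
\big(\E\|N(Y)-N(Y')\|_P^4\big)^{1/4}\le C\Big(\sigma h+\sqrt\rho\,\big(\E\Delta(Y)^4\big)^{1/4}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_\eta$ be the convolution of $N$ with a smooth probability density supported in the ball of radius $\eta$. By Jensen's inequality,
\[
\E\big[\|\zeta\|^2\|N_\eta(x+\alpha\zeta)-N_\eta(x)\|_P^2\big]
\le\alpha^2\big(M+M_V(\|\nabla F(x)\|+L\eta)^2\big).
\]
Divide by $\alpha^2$, let $\alpha\to0$, and use Fatou's lemma and $\E[\|\zeta\|^2\zeta\zeta^{\mathrm T}]\succeq dI$. If $2M_VL^2\eta^2\le M$, the Hilbert--Schmidt norm of the derivative satisfies
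\begin{equation}\label{eq:HS}
\|DN_\eta(x)\|_{\rm HS}^2\le\sigma^2+\rho\|\nabla F(x)\|^2 .
\end{equation}
Since $N_\eta\to N$ pointwise, it suffices to prove the claims for $N_\eta$, using Fatou's lemma again for (c). We drop the subscript. Integration along a segment gives (a).

Let $\Phi_t$ be the flow of $\dot y=-\nabla F(y)$, and let $v(t)=\|\nabla F(\Phi_ty)\|$. By convexity, $\Phi_t$ is $1$-Lipschitz and $v$ is nonincreasing. Moreover $\int_0^\infty v^2=\Delta(y)$, so $v(t)^2\le\Delta(y)/t$. The derivative of $\sqrt{2\Delta(\Phi_ty)/l}$ is at most $-v(t)$, so $\int_0^\infty v\le\sqrt{2\Delta(y)/l}$. By \eqref{eq:HS},
\begin{equation}\label{eq:flow}
\|N(y)-N(\Phi_ty)\|_P\le\sigma\int_0^tv+\sqrt\rho\,\Delta(y).
\end{equation}
Letting $t\to\infty$ proves (b).

For (c), put $m=(\E\Delta(Y)^4)^{1/4}$, $t=h^2/m$ and $G=N\circ\Phi_t$. Since $\int_0^tv\le\sqrt{t\Delta(y)}$, inequality \eqref{eq:flow} gives
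\[
(\E\|N(Y)-G(Y)\|_P^4)^{1/4}\le\sigma h+\sqrt\rho\,m .
\]
The map $G$ is locally Lipschitz, and $\|DG(y)\|_{\rm HS}^2\le\sigma^2+\rho\Delta(y)/t$ almost everywhere. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} gives
\[
\E\|G(Y)-G(Y')\|_P^4\le C\,\E\|DG(Y)(Y'-z)\|_P^4 .
\]
The right side is at most $Ch^4\E\|DG(Y)\|_{\rm HS}^4\le C(\sigma^2h^2+\rho m^2)^2$. The triangle inequality completes the proof.
\end{proof}

The upper bounds use Assumption~\ref{A2} only through \eqref{eq:HS}. The direction in that assumption may therefore have any law with independent standardized coordinates and finite fourth moments. Likewise, for continuously differentiable samples with $\E\|\nabla f-\nabla F\|^2\le\sigma_0^2+\rho_0\|\nabla F\|^2$, the results hold with $M=d\sigma_0^2$ and $M_V=d\rho_0$. Thus $M_V=0$ covers the usual model of bounded variance.

\begin{lemma}\label{lem:compare}
For any $x,y$, $a>0$ and $0<\delta<1$, one can estimate $F(x)-F(y)$ with error at most $(a+\Delta(x)+\Delta(y))/10$, with probability at least $1-\delta$, using $C(1+\rho+\sigma^2/(la))\log(2/\delta)$ calls.
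\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise}(b), the standard deviation of $f(x,\xi)-f(y,\xi)$ is at most $C(\sigma/\sqrt{la}+\sqrt\rho)(a+\Delta(x)+\Delta(y))$. By Chebyshev's inequality, a mean of $C(1+\rho+\sigma^2/(la))$ calls has the stated accuracy with probability at least $3/4$. Take the median of $C\log(2/\delta)$ such means.
\end{proof}

\subsection{Log-concave distributions}

We use three known facts.
\begin{itemize}
\item[(F1)] A real log-concave variable $U$ with mean $0$ and variance $w^2>0$ has density at most $1/w$, and satisfies $\Prob(U\ge0)\ge1/e$ and $\Prob(|U|\ge tw)\le e^{1-t}$ \cite[\S5]{LV}. Hence $\Prob(U>w/10)\ge1/4$, and $\log\E e^U\le Cw^2$ when $w\le1/2$.
\item[(F2)] If $X$ has density proportional to $\exp(-\beta\|y\|^2/2+\ip uy)$ on a convex body, then $\operatorname{Cov}X\preceq I/\beta$ \cite{BL}. Applying this to all exponential tilts gives $\log\E e^{\ip v{X-\E X}}\le\|v\|^2/(2\beta)$.
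\item[(F3)] If $Q$ is convex and symmetric and $\Prob(\zeta\in Q)\ge4/5$, then $\Prob(\zeta\notin tQ)\le2^{-t}$ for $t\ge1$ \cite{Bor}.
\end{itemize}

\section{Stochastic gradient-free descent with cuts}\label{s3}

\subsection{Methods}

We first describe one \emph{run}, which is meant to reduce the gap from $2\eps$ to $\eps/4$. Given a starting point $x_0$, replace $f(u,\xi)$ by $f(x_0+4\sqrt{\eps/l}\,u,\xi)/\eps$. This leaves $\kappa$ and $\rho$ unchanged and replaces $\sigma^2$ by $16\sigma^2/(l\eps)$. In describing and analyzing a run we may thus assume
\[
l=16,\qquad L=16\kappa,\qquad \Delta(0)\le2,\qquad\|x_*\|\le1/2 .
\]

A run obtains its information through probes. A \emph{probe} at $(x,B)$, where $\|x\|\le1$ and $0\prec B\preceq I$, makes some preliminary calls. It then returns a point $z$, a weight $\theta\in(0,1]$, a vector $g_0$, and a rule for drawing independent pairs $(\omega,\zeta)\in\R\times\R^d$ at one call each. Its \emph{mean direction} is $g=g_0+\E[\omega B^{-1}\zeta]$. Given a known number $\nu$, the probe is \emph{valid} if
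\begin{itemize}
\item[(P1)] $\|B^{-1}(z-x)\|\le 1/(d\Lambda^7)$, \ $\theta(1+\Delta(z))\ge1/2$ \ and \ $\|g\|\le60\kappa$;
\item[(P2)] $\ip g{z-x_*}\ge\theta\Delta(z)-1/200$;
\item[(P3)] $\E\big[(\E[\omega^2\mid\zeta])^2\big]\le\nu^4$.
\end{itemize}
By the Cauchy--Schwarz inequality, (P3) implies
\begin{equation}\label{eq:CS}
\E[\omega^2\psi(\zeta)]\le\nu^2(\E\psi(\zeta)^2)^{1/2}\qquad\text{for all }\psi\ge0 .
\end{equation}

\begin{lemma}\label{lem:clip}
Under (P3), for every precision $b>0$, $\lceil C\Lambda\nu^2/b^2\rceil$ draws give an estimate $\tilde g$ such that, for each fixed $v$,
\[
\Prob\big(|\ip{\tilde g-g}v|>b\|B^{-1}v\|\big)\le e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\bar\omega$ be $\omega$ clipped to $[-\tau,\tau]$, where $\tau=2\nu^2/b$. Let $\tilde g$ be the sample mean of $g_0+\bar\omega B^{-1}\zeta$. Suppose $\|B^{-1}v\|=1$, so that $Z=\ip\zeta{B^{-1}v}$ is standard normal. By \eqref{eq:CS}, the bias is at most $\E[\omega^2|Z|]/\tau\le b/2$. For $|s|\le1/\tau$,
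\[
\E e^{s\bar\omega Z}\le1+s\E[\bar\omega Z]+s^2\E[\omega^2Z^2e^{|Z|}]
\le\exp\big(s\E[\bar\omega Z]+Cs^2\nu^2\big)
\]
with $C\ge1$. Apply Chernoff's bound with $s=\pm b/(4C\nu^2)$.
\end{proof}

The run maintains a log-concave density. It combines the center of gravity method \cite[\S2.1]{Bub} with gradient descent in the form of exponential weights under a Gaussian prior \cite{HEK}. Set
\[
\beta=d\Lambda,\quad D=22\beta,\quad\lambda=\Lambda^{-7},\quad
T=100\beta/\lambda=100d\Lambda^8,\quad n=\lceil C_1d\nu^2/T\rceil,
\]
where $C_1$ is a large absolute constant.

\medskip\noindent\textbf{Algorithm 1 (one run).}
Let $p_0(y)\propto e^{-\beta\|y\|^2/2}$ on the unit ball. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $x$ and $\Sigma$ be the mean and covariance of $p_{t-1}$. Put
\[
w(v)=\|\Sigma^{1/2}v\|,\qquad\mathcal E=\{y:\|\Sigma^{-1/2}(y-x)\|\le D\},
\]
and probe at $(x,B)$ with $B=(I+D^{-2}\Sigma^{-1})^{-1/2}$.
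\item Draw $c_t\in\{0,1\}$ with mean $\Lambda^{-3}$. Put $b=\Lambda^3$ if $c_t=1$, and $b=\Lambda^5$ otherwise. Compute $\tilde g$ by Lemma~\ref{lem:clip} with precision $b/100$.
\item (\emph{Cut.}) If $w(\tilde g)\ge b$, set
\[
p_t(y)\propto p_{t-1}(y)\,\mathbf 1\{\ip{\tilde g}{y-x}\le w(\tilde g)/10\}.
\]
\item (\emph{Descent step.}) Otherwise, let $\hat g$ be the mean of $n$ fresh, unclipped draws of $g_0+\omega B^{-1}\zeta$, and set
\[
p_t(y)\propto p_{t-1}(y)\,\mathbf 1_{\mathcal E}(y)\,e^{-\lambda\ip{\hat g}{y-x}}.
\]
\end{enumerate}
Return the average of the points $z$ of the descent steps, with weights $\theta$. If this average is undefined or has norm greater than $2$, return $0$.
\medskip

A cut must be correct with high probability, but it needs only low precision. The descent steps supply the final precision, and they need only second moments. This division keeps logarithms out of the leading term.

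\subsection{Distribution of random directions}

We now construct the probes. For bounded variance we use very short differences and a control variate, as in \cite{HMR}.

\begin{lemma}\label{lem:narrow}
If $M_V=0$, there is a probe with $Cd\Lambda^2$ preliminary calls that is valid with $\nu^2=C(\sigma^2+1)$, except with negligible probability.
\end{lemma}

\begin{proof}
Take $z=x$, $\theta=1$, $h=e^{-\Lambda}$, $Y=x+hB\zeta$, $Y'=x+hB\zeta'$ and
\[
\omega=\big(f(Y,\xi)-f(Y',\xi)\big)/h-\ip{g_0}{B(\zeta-\zeta')}.
\]
Gaussian integration by parts gives $g=\E\nabla F(Y)$ for every $g_0$. Hence $\|g-\nabla F(x)\|\le Lh\sqrt d$, which yields (P1) and (P2). Also,
\[
\big|\E[\omega\mid\zeta,\zeta']-\ip{B(g-g_0)}{\zeta-\zeta'}\big|\le CLh(d+\|\zeta\|^2+\|\zeta'\|^2).
\]
Together with Lemma~\ref{lem:noise}(c), this gives (P3) with $\nu=C(\sigma+1+\|B(g-g_0)\|)$.

It remains to choose $g_0$. Start from $g_0=0$ and $R=60\kappa$, so that $\|B(g-g_0)\|\le R$. While $R>\sigma+1$, apply Lemma~\ref{lem:clip} with $\nu=CR$ and precision $R/(2\sqrt d)$, at a cost of $Cd\Lambda$ calls. Taking $v=Be_i$ for $i=1,\dots,d$ shows that $\|B(g-\tilde g)\|\le R/2$, except with probability $de^{-\Lambda}$. Replace $(g_0,R)$ by $(\tilde g,R/2)$. At most $\Lambda$ repetitions are needed.
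\end{proof}

When $M_V>0$, short differences can be too noisy. Long differences are useful only if $F$ does not grow too fast around their center. To find such a center we move \emph{uphill}, an idea taken from Carpentier \cite{Car}.

\begin{lemma}\label{lem:wide}
For every $M_V$, there is a probe with $C(1+\rho+\sigma^2\Lambda^{-11})\Lambda^3$ preliminary calls that is valid with $\nu^2=C(\sigma^2+(1+\rho)d^3\Lambda^{66})$, except with negligible probability.
\end{lemma}

\begin{proof}
Put $a=\Lambda^{11}$, $H=d^{-3/2}\Lambda^{-9}$, $h=H/(2\Lambda^2a)$ and $A(y)=a+\Delta(y)$. Estimate $F(y)-F(0)$ by Lemma~\ref{lem:compare} with $\delta=e^{-\Lambda}$, and let $\hat A(y)$ be $a$ plus the positive part of the estimate. Since $\Delta(0)\le2$, an accurate estimate gives $A/2\le\hat A\le3A/2$.

Start at $z=x$ and perform the following test at most $\Lambda$ times. Draw $\Lambda$ independent points $y=z+HB\zeta$. If one of them has $\hat A(y)>6\hat A(z)$, move $z$ to it; otherwise stop. This has the stated cost. Return the final $z$, together with $\theta=a/\hat A(z)$, $g_0=0$ and
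\[
\omega=\theta\big(f(Y,\xi)-f(Y',\xi)\big)/h,\qquad Y=z+hB\zeta,\quad Y'=z+hB\zeta'.
\]
Then $g=\theta\,\E\nabla F(Y)$.

Except with negligible probability, all estimates are accurate and all test directions have norm at most $\Lambda\sqrt d$. In that case $\|B^{-1}(z-x)\|\le H\Lambda^2\sqrt d=1/(d\Lambda^7)$ throughout, so $\|z\|\le2$ and $\Delta(z)\le50\kappa$. Also $2a/3\le\theta A(z)\le2a$ and $\|g\|\le L(5/2+h\sqrt d)$. This proves (P1).

Each move at least doubles $A(z)$, so the procedure stops at a test in which all $\Lambda$ points satisfy $A(y)\le18A(z)$. Except with probability $\Lambda(0.9)^\Lambda$, the convex set
\[
Q_0=\{u:A(z+HBu)\le18A(z)\}
\]
then has Gaussian measure at least $0.9$. Applying (F3) to $Q=Q_0\cap(-Q_0)$ gives $\Prob(\zeta\notin\Lambda Q)\le2^{-\Lambda}$.

Let $j\in\{1,2\}$. For $u\in\Lambda Q$, convexity gives $\Delta(z+jhBu)\le\Delta(z)+17A(z)/(\Lambda a)$. For every $u$ we have $\Delta(z+jhBu)\le C\kappa(1+\|u\|^2/d)$. By the Cauchy--Schwarz inequality, the event $\zeta\notin\Lambda Q$ therefore contributes at most $1/\Lambda$ to the first and fourth moments of $\Delta(z+jhB\zeta)$. Hence
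\begin{equation}\label{eq:moments}
\E\Delta(2Y-z)\le\Delta(z)+\frac{18A(z)}{\Lambda a},\qquad\E\Delta(Y)^4\le CA(z)^4 .
\end{equation}

By convexity, $\ip{\nabla F(Y)}{Y-x_*}\ge\Delta(Y)$ and $\ip{\nabla F(Y)}{Y-z}\le\Delta(2Y-z)-\Delta(Y)$. Subtracting and using $\E\Delta(Y)\ge\Delta(z)$, we obtain
\[
\ip g{z-x_*}\ge\theta\big(2\E\Delta(Y)-\E\Delta(2Y-z)\big)\ge\theta\Delta(z)-36/\Lambda .
\]
This gives (P2). Finally,
\[
\E[\omega^2\mid\zeta,\zeta']=\theta^2h^{-2}\big(\|N(Y)-N(Y')\|_P^2+(\Delta(Y)-\Delta(Y'))^2\big).
\]
Lemma~\ref{lem:noise}(c) and \eqref{eq:moments} give (P3) with $\nu=C(\sigma+\sqrt{1+\rho}\,a/h)$, and $a/h=2d^{3/2}\Lambda^{33}$.
\end{proof}

We use Lemma~\ref{lem:narrow} if $M_V=0$ and Lemma~\ref{lem:wide} otherwise. Correspondingly, put $W_0=d^2\Lambda^{10}$ or $W_0=(1+\rho)d^4\Lambda^{66}$.

\subsection{Average behavior of iterations}

The next lemma bounds the normalizing constant of a descent step, however large the sampling error is.

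\begin{lemma}\label{lem:mgf}
In any iteration, let $X\sim p_{t-1}$. For all $u,v\in\R^d$ with $w(u)\le1/6$,
\[
\log\E\big[\mathbf 1_{\mathcal E}(X)e^{\ip{u+v}{X-x}}\big]\le C\big(w(u)^2+\|Bv\|^2/\beta\big).
\]
\end{lemma}

\begin{proof}
Write $v=v_1+v_2$ with $v_1=B^2v$ and $v_2=D^{-2}\Sigma^{-1}B^2v$. Then
\[
\|v_1\|^2+D^2w(v_2)^2=\|Bv\|^2 .
\]
By H\"older's inequality it suffices to bound the logarithmic moments for $3u$, $3v_1$ and $3v_2$ separately. The first is at most $Cw(u)^2$ by (F1), and the second is at most $C\|v_1\|^2/\beta$ by (F2). If $w(v_2)\le1/6$, the third is at most $Cw(v_2)^2$ by (F1). Otherwise the definition of $\mathcal E$ bounds it by $3Dw(v_2)\le18Dw(v_2)^2$. In both cases it is at most $C\|Bv\|^2/D$.
\end{proof}

We state the guarantee for a run in the original units.

\begin{theorem}\label{thm:run}
Under Assumptions \ref{A1} and \ref{A2}, a run from $x_0$ at level $\eps$ can be performed with at most $C(M/(l\eps)+W_0)$ calls. Its output $\hat x$ always satisfies $\|\hat x-x_0\|\le8\sqrt{\eps/l}$. If $\Delta(x_0)\le2\eps$, then $\Delta(\hat x)\le\eps/4$ with probability at least $3/4$.
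\end{theorem}

\begin{proof}
We work in the normalized units.

\emph{Cost.} The expected number of draws in step 2 is at most
\[
1+C\Lambda\nu^2(\Lambda^{-10}+\Lambda^{-3}\Lambda^{-6})\le1+C\nu^2\Lambda^{-8}.
\]
Adding step 4 and the preliminary calls, and multiplying by $T$, bounds the expected total by $C(d\sigma^2+W_0)$. We stop and return $0$ if the number of calls would exceed $20$ times this bound. That happens with probability at most $1/20$. From now on we analyze the run without this stopping rule.

\emph{Potential.} Let $\mathcal Y=\{x_*\pm2de^{-\Lambda}e_i:1\le i\le d\}$. Its convex hull $\mathcal P$ lies in the unit ball and has volume $(4de^{-\Lambda})^d/d!\ge4^de^{-\beta}$. For a valid probe, (P1) and (P2) give
\begin{equation}\label{eq:signal}
\ip g{z-y}\ge\theta\Delta(z)-1/100\qquad(y\in\mathcal Y).
\end{equation}
Put $\Psi_t(y)=-\log p_t(y)$. The normalizing constant of $p_0$ is at most $(2\pi/\beta)^{d/2}\le1$, so $\Psi_0\le\beta/2$ on $\mathcal Y$.

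Call iteration $t$ \emph{regular} if $\Psi_{t-1}\le9\beta$ on $\mathcal Y$, the probe is valid, and $\tilde g$ has the precision promised by Lemma~\ref{lem:clip} for the $3d$ vectors $y-x$ ($y\in\mathcal Y$) and $\Sigma^{1/2}e_i$. Call it \emph{steep} if $w(g)>2\Lambda^3$. Define $\ell_t=1$ for a cut and $\ell_t=\theta\Delta(z)$ for a descent step.

\emph{Geometry of a regular iteration.} By log-concavity, $p_{t-1}\ge e^{-9\beta}$ on $\mathcal P$. Fix $u$ with $w(u)=1$, and let $m=\max_{y\in\mathcal P}|\ip u{y-x}|$ be attained at $y'$. The set $(3y'+\mathcal P)/4\subset\mathcal P$ has mass at least $e^{-10\beta}$, and $|\ip u{y-x}|\ge m/2$ on it. By (F1), $m\le20\beta+2\le D$. Therefore
\begin{equation}\label{eq:geom}
\mathcal Y\subset\mathcal E,\qquad\|B^{-1}(y-x)\|^2\le\|y-x\|^2+1\le5\quad(y\in\mathcal Y).
\end{equation}
By (F2), $\sum_i\|B^{-1}\Sigma^{1/2}e_i\|^2=\operatorname{tr}\Sigma+d/D^2\le1$. Also $\|\Sigma^{-1/2}v\|\le D\|B^{-1}v\|$ for all $v$. Regularity and (P1) now give
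\begin{equation}\label{eq:acc}
|\ip{\tilde g-g}{y-x}|\le\frac b{40},\qquad w(\tilde g-g)\le\frac b{100},\qquad|\ip g{z-x}|\le\frac{22\,w(g)}{\Lambda^6}.
\end{equation}
In particular, a regular steep iteration with $c_t=1$ is a cut.

\emph{A regular cut.} Here $b\le w(\tilde g)$ and $w(g)\le2w(\tilde g)$. By \eqref{eq:signal} and \eqref{eq:acc}, every $y\in\mathcal Y$ satisfies
\[
\ip{\tilde g}{y-x}\le b/40+1/100+44\Lambda^{-6}w(\tilde g)\le w(\tilde g)/10 .
\]
Thus $\mathcal Y$ survives the cut. By (F1), at least a quarter of the mass is removed, so $\Psi_t(y)-\Psi_{t-1}(y)\le-1/4$.

\emph{A regular descent step.} Here $w(g)\le2\Lambda^5$, so $\lambda w(g)\le1/6$. Let $v_t=\hat g-g$. Lemma~\ref{lem:mgf} and \eqref{eq:signal}--\eqref{eq:acc} give
\[
\Psi_t(y)-\Psi_{t-1}(y)\le-\lambda\ell_t+\lambda\Big(\frac1{100}+\frac{44}\Lambda\Big)+C\lambda^2w(g)^2+V_t+Z_t(y),
\]
where $V_t=C\lambda^2\|Bv_t\|^2/\beta$ and $Z_t(y)=\lambda\ip{v_t}{y-x}$. If the iteration is not steep, then $C\lambda^2w(g)^2\le4C\lambda/\Lambda\le\lambda/100$. If it is steep, then $c_t=0$ and $C\lambda^2w(g)^2\le4C\Lambda^{-4}\le\Lambda^{-3}/16$.

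\emph{Summation.} Set $V_t=Z_t=0$ unless iteration $t$ is a regular descent step. For every $t$, set $J_t=\mathbf 1\{t\text{ is steep}\}(\Lambda^{-3}/2-c_t)$. The two cases above show that each regular iteration satisfies
\begin{equation}\label{eq:drift}
\Psi_t(y)-\Psi_{t-1}(y)\le-\lambda\ell_t+\lambda/20+J_t/8+V_t+Z_t(y).
\end{equation}

Steepness is determined before $c_t$ is drawn, and $\E e^{-c_t}\le\exp(-\Lambda^{-3}/2)$. So $\exp(\sum_{s\le t}J_s)$ is a supermartingale, and all partial sums of $J_t/8$ are at most $\beta$, except with probability $e^{-8\beta}$.

Regularity and the type of the step are determined before the draws of step 4. By \eqref{eq:CS} and \eqref{eq:geom}, the $Z_t(y)$ are martingale differences with $\E Z_t(y)^2\le C\lambda^2\nu^2/n$, and $\E V_t\le C\lambda^2d\nu^2/(n\beta)$. Since $\lambda T=100\beta$ and $nT\ge C_1d\nu^2$,
\[
\sum_t\E Z_t(y)^2\le\frac{C\beta^2}{C_1d},\qquad\sum_t\E V_t\le\frac{C\beta}{C_1}.
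\]
Apply Doob's inequality to each of the $2d$ points $y$, and Markov's inequality to $\sum_tV_t$. For large $C_1$, all partial sums of $Z_t(y)$ and of $V_t$ are at most $\beta$, except with probability $1/20$. The probability that some probe or some estimate $\tilde g$ fails is negligible.

Outside these events, induction on $t$ using \eqref{eq:drift} shows that all iterations are regular and that
\[
\Psi_t(y)\le\frac\beta2+5\beta+3\beta-\lambda\sum_{s\le t}\ell_s\le9\beta-\lambda\sum_{s\le t}\ell_s .
\]
On the other hand, $p_T$ is a log-concave density, so $\max_{\mathcal Y}\Psi_T\ge\log\operatorname{vol}\mathcal P\ge-\beta$. Thus $\sum_t\ell_t\le10\beta/\lambda=T/10$. By (P1), the weights $\theta$ of the descent steps sum to at least $T/2-\sum_t\ell_t\ge2T/5$. Convexity gives $\Delta(\hat x)\le(T/10)/(2T/5)=1/4$. The total failure probability is less than $1/4$.
\end{proof}

\subsection{Convergence for strongly convex objectives}

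We now chain the runs. A failed run may increase the gap by a factor of order $\kappa$. To prevent this from affecting the expectation, we add a selection step in the manner of Lepski \cite{Lep}.

\begin{lemma}\label{lem:epoch}
For every $x$ and $\eps>0$, at most $C(M/(l\eps)+\Lambda^2W_0)$ calls produce a point $x^+$ with $\E\Delta(x^+)\le\Delta(x)/4+C\eps$.
\end{lemma}

\begin{proof}
\emph{Finding the scale.} Estimate each partial derivative at $x$ by a forward difference of length $\sqrt{l\eps}/L$, averaged over $\lceil C(d(1+\rho)+\sigma^2/(\Lambda l\eps))\rceil$ calls. The resulting vector $G$ has squared bias at most $dl\eps/4$. With Lemma~\ref{lem:noise}(a), this gives
\[
\E\|G-\nabla F(x)\|^2\le\big(\|\nabla F(x)\|^2+d\Lambda l\eps\big)/32 .
\]
Take $\Lambda$ independent copies $G_i$, and put
\[
\eps_0=2^\Lambda\eps+2\max_i\|G_i\|^2/l,\qquad\eps_j=2^{-j}\eps_0\quad(j\le\Lambda).
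\]
If $\|\nabla F(x)\|^2\le d\Lambda l\eps$, then $\Delta(x)\le\eps_0$ surely. Otherwise each $G_i$ has norm at least $\|\nabla F(x)\|/2$ with probability at least $3/4$. Hence
\begin{equation}\label{eq:scale}
\Prob(\eps_0<\Delta(x))\le4^{-\Lambda},\qquad
\E\eps_\Lambda\le\eps+C\Lambda2^{-\Lambda}\big(\kappa\Delta(x)+d\Lambda\eps\big).
\end{equation}

\emph{Descending.} Put $y_0=x$, $\delta_j=4^{j-\Lambda-1}$ and $m_j=\Lambda-j+2$. For $j=1,\dots,\Lambda$, make $m_j$ independent runs from $y_{j-1}$ at level $\eps_j$. Compare each output with $y_{j-1}$ by Lemma~\ref{lem:compare}, with $a=\eps_j$ and $\delta=\delta_j/(2m_j)$. Let $y_j$ be the output with the smallest estimate. If $\Delta(y_{j-1})\le2\eps_j$, then with probability at least $1-\delta_j$,
\[
0.9\,\Delta(y_j)-0.3\,\eps_j\le1.1\,\eps_j/4+0.3\,\eps_j,
\]
and so $\Delta(y_j)\le\eps_j$. In all cases $\|y_j-x\|\le20\sqrt{\eps_0/l}$, which implies
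\begin{equation}\label{eq:crude}
\Delta(y_j)\le C\kappa(\Delta(x)+\eps_0).
\end{equation}

\emph{Selecting.} Start with $u=y_\Lambda$. For $j=\Lambda-1,\dots,0$, estimate $F(u)-F(y_j)$ with $a=\eps_j$ and $\delta=\delta_j$. Replace $u$ by $y_j$ if the estimate exceeds $4\eps_j$. The final $u$ is $x^+$.

Condition on a value $\eps_0\ge\Delta(x)$. Call level $j$ \emph{good} if $\Delta(y_j)\le\eps_j$ and the selection estimate at that level, if there is one, is accurate. Suppose that levels $0,\dots,j$ are good. After level $j$ has been processed, either $u=y_j$ or $0.9\Delta(u)-1.2\eps_j\le4\eps_j$. In both cases $\Delta(u)\le6\eps_j$. At each level $i<j$ we then have $\Delta(u)\le3\eps_i$, so the estimate is at most $3.5\eps_i$ and $u$ is kept. Thus $\Delta(x^+)\le6\eps_j$.

The smallest level that is not good equals $j$ with probability at most $2\delta_j$. Using \eqref{eq:crude} for $j=0$, we find
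\[
\E[\Delta(x^+)\mid\eps_0]\le6\eps_\Lambda+\sum_{j=1}^\Lambda12\delta_j\eps_{j-1}+C\kappa\delta_0\eps_0\le C\eps_\Lambda .
\]
By \eqref{eq:scale} and \eqref{eq:crude}, the event $\eps_0<\Delta(x)$ contributes at most $C\kappa4^{-\Lambda}\Delta(x)$. The bound on $\E\Delta(x^+)$ now follows from \eqref{eq:scale}.

\emph{Cost.} Finding the scale takes $C(d^2(1+\rho)\Lambda+M/(l\eps))$ calls. Level $j$ takes at most $Cm_jW_0+Cm_j^2(1+\rho+M/(l\eps_j))$ calls. Since $\eps_j\ge2^{\Lambda-j}\eps$, the sum has the stated bound.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} and \ref{A2}, for every initial point $x_1$ and budget $k\ge1$, there is a gradient-free method that makes at most $k$ calls and returns a point $\hat x_k$ with
\[
\E[F(\hat x_k)]-F_*\le\frac{CM}{lk}+4\big(F(x_1)-F_*\big)e^{-k/W},
\]
where $W$ is given by \eqref{eq:W}.
\end{theorem}

\begin{proof}
Write the cost in Lemma~\ref{lem:epoch} as $C_2M/(l\eps)+W/2$, with $W$ as in \eqref{eq:W}. Put $m=\lfloor k/W\rfloor$ and $\bar\eps=4C_2M/(lk)$. Starting from $x_1$, apply the lemma $m$ times, the $i$th time with $\eps=2^{m-i}\bar\eps$. The total cost is at most $2C_2M/(l\bar\eps)+mW/2\le k$. The expected final gap is at most
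\[
4^{-m}\Delta(x_1)+C\bar\eps\sum_{i=1}^m2^{i-m}\le4e^{-k/W}\Delta(x_1)+2C\bar\eps .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{s4}

\subsection{Gradient-free methods}

The optimality of the leading term is known \cite{DJWW,PCGB}. We include a short proof in the present notation.

\begin{proposition}\label{prop:lower}
For every method with $k$ calls, there is a problem satisfying Assumptions \ref{A1} and \ref{A2} with $M_V=0$ on which $\E\Delta(\hat x_k)\ge M/(18lk)$.
\end{proposition}

\begin{proof}
Let $f(x,\xi)=\frac l2\|x\|^2-\ip{b+\xi}x$, where $\xi\sim\mathcal N(0,vI)$ and $v=M/(d(d+2))$. Draw $b\sim\mathcal N(0,(dv/k)I)$. A call reveals at most two orthonormal linear measurements of $b+\xi$. The posterior of $b$ is therefore Gaussian, and its precision matrix has trace at most $k/v+2k/v$. Its covariance has trace at least $d^2v/(3k)\ge M/(9k)$. Finally, $\Delta(x)=\|lx-b\|^2/(2l)$.
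\end{proof}

In this example $\Delta(0)$ has mean at most $M/(2lk)$, so the error cannot be attributed to a large initial gap.

For the burn-in we use \cite[Corollary 2.4]{Dorn}. It states that if $\|x_*\|\le R$ and $\eps\le LR^2/32$, then a randomized method that reaches accuracy $\eps$ with probability $2/3$ under Assumption~\ref{A1} needs at least
\[
\frac d{4096}\min\big\{d,\sqrt\kappa,\sqrt{LR^2/\eps}\big\}
\]
exact values. Take $\kappa\ge d^2$ and $\eps=LR^2/(32d^2)$. Exact values satisfy Assumption~\ref{A2} with $M_V=0$ and arbitrarily small $M$. By Markov's inequality, any guarantee of the form \eqref{eq:main} then solves this task with $CW\log(2d)$ values. It must therefore have $W\ge d^2/(C\log(2d))$. So the first case of \eqref{eq:W} is optimal up to logarithmic factors.

\subsection{Stochastic gradient methods}

By a stochastic gradient method we mean any adaptive, randomized method that, in each call, chooses a point $x$ and receives only $\nabla f(x,\xi)$ for a fresh sample $\xi$.

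In the construction below, noise hides each coordinate of the gradient until all earlier coordinates are nearly optimized. Moving that coordinate then forces the method to optimize the earlier ones again. Hiding coordinates under noise is familiar from \cite{ACD}, and nested constructions in which inner problems must be solved repeatedly appear in \cite{Bla}.

\begin{theorem}\label{thm:sep}
For every $d\ge2$ there are $l,L$ with $\log\kappa\le Cd^2$ such that the following holds for every $M>0$. There is a family of problems with smooth samples that satisfy Assumptions \ref{A1} and \ref{A2} with $M_V=1$, as well as $\Delta(0)\ge1$ and
\[
\E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le M+\|\nabla F(x)\|^2 .
\]
Every stochastic gradient method with $k<2^{d-1}$ calls has $\E\Delta(\hat x_k)\ge\Delta(0)/240$ on some member of the family.
\end{theorem}

In contrast, for $M\le l$, the method of Theorem~\ref{thm:main} reaches $\E\Delta(\hat x_k)\le\Delta(0)/1000$ on every member with a number of calls polynomial in $d$.

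\begin{proof}
Let $K=C_*^d$ for a large absolute constant $C_*$, and let $\eta=K^{-1/2}$. Then $d\,4^d\eta$ is as small as we wish.

\emph{The objective.} Use the coordinates $z_j=K^{-4j}x_j$, and put $u^j=(K^{i-j}z_i)_{i>j}\in\R^{d-j}$ for $0\le j\le d$. Fix a smooth function $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. With independent variables $U_{j,n}$ uniform on $[1,2]$, define for $1\le j\le d$
\[
s_j(u)=\sum_{n\in\mathbb Z^{d-j}}U_{j,n}\prod_i\chi(u_i-n_i),\qquad r_j=z_j-s_j(u^j).
\]
Here $s_d$ is a single uniform variable. Each $s_j$ takes values in $[1,2]$, and its first and second partial derivatives are bounded by $C$. Let $\varphi(r)=\sqrt{1+r^2}-1$ and
\[
F(x)=\sum_{j=1}^dK^{3j}\Big(\varphi(r_j)+\frac\eta2z_j^2\Big).
\]

Consider a direction $v$ in the $z$ coordinates. The squared first derivative of $s_j(u^j)$ along $v$, and the absolute value of its second derivative, are at most $Cd\sum_{i>j}K^{2(i-j)}v_i^2$. Multiplied by $K^{3j}$ and summed over $j$, these bounds total at most $(Cd/K)\sum_iK^{3i}v_i^2$. Since $|\varphi'|\le1$ and $0\le\varphi''\le1$, it follows that
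\[
\tfrac\eta2\operatorname{diag}(K^{-5j})\preceq\nabla^2F(x)\preceq4\operatorname{diag}(K^{-5j}).
\]
We may thus take $L=1$ and $l=K^{-6d}$.

At the point where all $r_j$ vanish, $F\le4\eta K^{3d}$. Also $F\ge K^{3d}\varphi(r_d)\ge0$ everywhere. Therefore
\begin{equation}\label{eq:gap}
\tfrac13K^{3d}\le\Delta(0)\le2K^{3d},\qquad
\Delta(x)\ge\tfrac1{40}K^{3d}\ \text{ if }|z_d-s_d|\ge\tfrac14 .
\end{equation}

\emph{The noise.} Put $a(x)=(M+\|\nabla F(x)\|^2)^{1/2}/(4d)$, a $1/(4d)$-Lipschitz function, and $q=\sqrt{d/M}/\eta$. With independent standard normal $\xi_i,\xi_i'$, let
\[
f(x,\xi)=F(x)+a(x)H(x),\qquad H(x)=\frac1q\sum_{i=1}^d(\xi_i\sin qx_i+\xi_i'\cos qx_i).
\]
We have $\|H(x)\|_P=\eta\sqrt M$ and $\|H(x)-H(y)\|_P\le\|x-y\|$. Hence $\|N(y)-N(x)\|_P\le2a(x)\|y-x\|$. Since $\E\|\zeta\|^4\le3d^2$, Assumption~\ref{A2} holds with $M_V=1$.

The vector $\nabla H(x)$ is standard normal and independent of $H(x)$, and $\nabla f=\nabla F+a\nabla H+H\nabla a$. This gives the stated bound on the gradient variance. It also shows that the law of $\nabla f(x,\xi)$ is within $\eta$ of $\mathcal N(\nabla F(x),a(x)^2I)$ in total variation.

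\emph{An idealized oracle.} The \emph{depth} of $x$ is the least $j<d$ with $|r_j|>10\eta$, or $d$ if there is no such $j$. For a point of depth $j$, let $\gamma$ be the gradient of $F$ with the terms $K^{3i}\varphi(r_i)$, $i>j$, deleted. Since $\|\nabla_xr_i\|\le2K^{-4i}$, we have $\|\nabla F-\gamma\|\le CK^{-j-1}$. If $j<d$, then
\[
K^j|\gamma_j|\ge|\varphi'(r_j)+\eta r_j|-2\eta-CK^{-2}\ge\eta .
\]
If $j=d$, then $\gamma=\nabla F$. In both cases $\|\nabla F-\gamma\|\le C\eta\|\gamma\|$. The true reply is therefore within $Cd\eta$ in total variation of
\[
\mathcal N\big(\gamma,\ (M+\|\gamma\|^2)(4d)^{-2}I\big).
\]
Replace every reply by a draw from this law. Over $k$ calls, this changes probabilities by at most $Cd2^d\eta$.

The depth $j$ of a query and the law of its idealized reply depend only on the variables $U_{i,n}$ with $i\le j$ and $\|n-u^i\|_\infty<1$. Expose these variables as they are needed, in the order $i=1,2,\dots$. The unexposed variables remain independent and uniform.

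Put $D_i(x,x')=\|u^i(x)-u^i(x')\|_\infty$. A query of depth at least $i$ is \emph{fresh at $i$} if its $D_i$-distance from every earlier query of depth at least $i$ is at least $2$. At such a query, $s_i(u^i)$ is a convex combination of at most $2^d$ unexposed variables. One of them has weight at least $2^{-d}$, so the conditional probability that $|r_i|\le20\eta$ is at most $40\eta2^d$. Hence, except with probability $40d4^d\eta$,
\begin{equation}\label{eq:fresh}
|r_i|>20\eta\quad\text{at every query that is fresh at }i,\text{ for all }1\le i<d .
\end{equation}

\emph{Doubling.} Suppose that \eqref{eq:fresh} holds and that some query has depth $d$. We claim that, for $i=d-1,\dots,0$, there are $2^{d-1-i}$ queries of depth greater than $i$ whose pairwise $D_i$-distances are at least $2^{d+2}$.

This is clear for $i=d-1$. Assume it for some $i\ge1$, and let $x$ be one of these queries. Pass repeatedly to an earlier query of depth at least $i$ within $D_i$-distance $2$, until a query $x'$ that is fresh at $i$ is reached. Then $D_i(x,x')\le2k\le2^d$. Since $|r_i(x)|\le10\eta$ and $|r_i(x')|>20\eta$,
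\[
10\eta\le|z_i-z_i'|+Cd\,D_i(x,x')\le Cd\,D_{i-1}(x,x')/K .
\]
Thus $D_{i-1}(x,x')\ge1/(Cd\eta)\ge2^{d+2}$. Members of two different pairs $\{x,x'\}$ are at $D_i$-distance at least $2^{d+2}-2\cdot2^d$, and $D_{i-1}\ge KD_i$. All these queries have depth at least $i$, so the claim holds for $i-1$.

The case $i=0$ contradicts $k<2^{d-1}$. So under \eqref{eq:fresh} no query has depth $d$, and $s_d$ is never exposed. Given that $s_d$ is unexposed, the output has $|z_d-s_d|\ge1/4$ with probability at least $1/2$. After subtracting the two small error probabilities, this event has probability at least $1/3$ for the true oracle. By \eqref{eq:gap}, the expected gap, averaged over the family, is at least $K^{3d}/120$. Since $\Delta(0)\le2K^{3d}$ for every member, the theorem follows.
\end{proof}

\section{Conclusions}\label{s5}

Two function values per sample give the optimal error $\mathcal O(M/(lk))$ after a burn-in that depends on the condition number only through its logarithm. For bounded variance and $\kappa\ge d^2$, that burn-in is optimal up to logarithms. For gradient-dependent variance, no stochastic gradient method has a comparable guarantee.

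These results concern the number of calls. Algorithm 1 uses exact means and covariances of log-concave densities, and we have not bounded its arithmetic cost or optimized the logarithmic exponents. Up to logarithms, it improves on acceleration when $\kappa>d^2$ for $M_V=0$, and when $\kappa>d^6$ for $M_V>0$. We do not know the best power of $d$ in the second case.

\begin{thebibliography}{99}
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023).
\bibitem{Bla} M. Blanchard, \emph{Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems}, FOCS, 2024.
\bibitem{Bor} C. Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat., 12 (1974).
\bibitem{BCN} L. Bottou, F. E. Curtis, and J. Nocedal, \emph{Optimization methods for large-scale machine learning}, SIAM Rev., 60 (2018).
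\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal., 22 (1976).
\bibitem{Bub} S. Bubeck, \emph{Convex optimization: Algorithms and complexity}, Found. Trends Mach. Learn., 8 (2015).
\bibitem{Car} A. Carpentier, \emph{A simple and improved algorithm for noisy, convex, zeroth-order optimisation}, arXiv:2406.18672.
\bibitem{Dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, \emph{Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems}, arXiv:2610.00345.
\bibitem{DJWW} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, \emph{Optimal rates for zero-order convex optimization: The power of two function evaluations}, IEEE Trans. Inform. Theory, 61 (2015).
\bibitem{DGG} P. Dvurechensky, E. Gorbunov, and A. Gasnikov, \emph{An accelerated directional derivative method for smooth stochastic convex optimization}, European J. Oper. Res., 290 (2021).
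\bibitem{GL} S. Ghadimi and G. Lan, \emph{Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II}, SIAM J. Optim., 23 (2013).
\bibitem{GGE} E. Gladin, A. Gasnikov, and E. Ermakova, \emph{Vaidya's method for convex stochastic optimization in small dimension}, arXiv:2201.10626.
\bibitem{HMR} F. Hanzely, K. Mishchenko, and P. Richt\'arik, \emph{SEGA: Variance reduction via gradient sketching}, NeurIPS, 2018.
\bibitem{HEK} D. van der Hoeven, T. van Erven, and W. Kot{\l}owski, \emph{The many faces of exponential weights in online learning}, COLT, 2018.
\bibitem{LG} T. Lattimore and A. Gy\"orgy, \emph{A second-order method for stochastic bandit convex optimisation}, arXiv:2302.05371.
\bibitem{Lep} O. V. Lepski, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl., 35 (1990).
\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30 (2007).
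\bibitem{LX} X. Luo and X. Xu, \emph{Stochastic gradient-free descents}, arXiv preprint, December 2019.
\bibitem{MOSZ} A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang, \emph{Isotropic noise in stochastic and quantum convex optimization}, arXiv:2510.20745.
\bibitem{NS} Y. Nesterov and V. Spokoiny, \emph{Random gradient-free minimization of convex functions}, Found. Comput. Math., 17 (2017).
\bibitem{Pis} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{PCGB} B. Prokhorov, S. Chebykin, A. Gasnikov, and A. Beznosikov, \emph{Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity}, arXiv:2601.01160.
\bibitem{VBS} S. Vaswani, F. Bach, and M. Schmidt, \emph{Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron}, AISTATS, 2019.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, \emph{Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization}, arXiv:2609.18728.
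\end{thebibliography}
\end{document}
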